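# The $\log K$ Factor in the Regret of Combinatorial Thompson Sampling Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chen proved that combinatorial Thompson sampling (CTS) has regret $O(m\log K\log T/\Delta_{\min})$ when the $m$ base arms are independent, the rewards are Lipschitz, and super arms have size at most $K$. We show that the factor $\log K$ cannot be removed, even for monotone concave rewards, and we determine the leading constant. Let $U=\sum_i B^2/(2\Delta_{i,\min})$, where $B$ is the Lipschitz constant and $\Delta_{i,\min}$ is the smallest positive gap of a super arm containing arm $i$. Among instances with a unique optimal super arm of size $k^*$, the worst-case value of $\limsup_T Reg(T)/(U\log T)$ is
$$(1+o(1))\,(k^*+1)\big(1-K^{-1/k^*}\big)$$
as $K\to\infty$, uniformly in $k^*$. For $k^*\gg\log K$ this is $(1+o(1))\log K$. We also show that $\liminf_T Reg(T)/(U\log T)\le1$ on every instance. Hence there is a fixed stochastic instance on which $Reg(T)/\log T$ oscillates forever, by a factor of at least $(1-o(1))\log K$.

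## 1 Introduction

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, a player repeatedly chooses a set of base arms, called a super arm, and observes the outcome of each arm in it. Combinatorial Thompson sampling (CTS) keeps a Beta posterior for every base arm, draws one sample from each, and plays the best super arm for the sampled vector.

For independent arms and Lipschitz rewards, the dependence of the regret bound of CTS on the largest super arm size $K$ has been reduced from $K$ to $\log^2K$ [2], and then to $\log K$ by Wang and Chen [1]. Their Theorem 1 gives
$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\le(4\log K+12)\,U,\qquad U=\sum_i\frac{B^2}{2\Delta_{i,\min}}.\tag{1}$$
The known lower bounds for independent arms have order $U$. The remaining logarithm comes from a harmonic sum in a counting argument, so one may suspect that it is an artifact of the proof. We show that CTS really pays it.

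For the harmonic sum to be tight, the player must explore first with single arms, then with pairs, then with triples, and so on, all within a short range of $\log t$. Large super arms must stay unused until their turn, since they would supply the same observations more cheaply. The difficulty is to enforce this order when the action set and the outcome distribution never change.

Our idea is to use the posterior of the optimal super arm as a clock. If its $k^*$ arms have mean zero, then at time $t$ their samples sum to less than $b\le1/t$ with probability of order $(tb)^{k^*}$. A competitor whose reward is capped at $b$ therefore starts to compete around time $1/b$, and it does so more abruptly when $k^*$ is larger. The extra regret that such a clock can cause is described by
$$\Phi(k^*,K)=(k^*+1)\big(1-K^{-1/k^*}\big)=\Theta\big(\min\{k^*,\log K\}\big).$$

Our contributions are the following.

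(a) We construct a fixed instance with monotone concave rewards on which $\limsup Reg(T)/\log T\ge(1-o(1))\Phi U$ (Theorem 1). If the instance may depend on $T$, capped linear rewards suffice.

(b) We prove matching upper bounds (Theorem 2). For large $K$, the coefficient in (1) can thus be divided by four, and by no more.

(c) We show that the extra factor disappears on average over $\log\log T$, on every instance. Consequently $Reg(T)/\log T$ need not converge, in contrast to Thompson sampling on classical Bernoulli bandits [11].

The lower bound concerns the general Lipschitz model of [1, 2]. Its rewards are neither linear nor multi-affine, and we make no lower bound claim for those subclasses.

### 1.1 Related Work

Combes et al. [3] introduced the ESCB policy for independent arms and proved lower bounds with no factor growing in $K$. Degenne and Perchet [4] obtained a $\log^2K$ upper bound for ESCB, and Perrault et al. [2] obtained the same for CTS. After [1], the factor $\log K$ reappears in Perrault's analysis of CTS with triggered arms [5] and in the boosted Gaussian variant of Zhang and Combes [6]. Liu et al. [7] remove $K$ from the leading term for a different policy, but they use another smoothness constant, which can be of order $B\sqrt K$. The lower bounds of Merlis and Mannor [8] allow correlated arms and leave logarithmic factors open. We know of no earlier lower bound that exhibits the factor $\log K$ for CTS.

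Existing hardness results for CTS concern the exponential constant term and the minimax regret [1, 9], or inexact oracles [1, 10]. Ours concerns the coefficient of $\log T$ under an exact oracle.

We borrow several ideas. The examples in [1, 9] already exploit the small probability that many independent samples fall near a corner of the cube. Our sequence of sizes resembles the harmonic example for greedy set cover [12]. Lemma 6 is a weighted form of the regret allocation method of [1], and Lemma 7 uses fluid limits as in queueing theory [13].

## 2 Model and Definitions

### 2.1 CMAB Problem Formulation

We use the model of [1]. There are base arms $[m]$, super arms $\mathcal I\subseteq2^{[m]}$, and an outcome distribution on $[0,1]^m$ with mean $\mu$. In round $t$ the player chooses $S(t)\in\mathcal I$ and observes a fresh outcome $X_i(t)$ for each $i\in S(t)$.

**Assumption 1.** The expected reward of $S$ is $r(S,\mu)$, for a known function $r(S,\cdot)$ that depends only on the coordinates in $S$.

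**Assumption 2.** $|r(S,\theta)-r(S,\theta')|\le B\|\theta_S-\theta'_S\|_1$ for all $S,\theta,\theta'$.

**Assumption 3.** The outcomes of the base arms are mutually independent.

Let $K=\max_{S\in\mathcal I}|S|$. Let $S^*$ be a smallest optimal super arm, $k^*=|S^*|$, and $\Delta_S=r(S^*,\mu)-r(S,\mu)$. Let $\Delta_{i,\min}$ be the smallest positive $\Delta_S$ with $i\in S$, or $\infty$ if there is none. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$.

For real $T\ge1$, put $\mathcal R(T)=\sum_{t\le T}\Delta_{S(t)}$ and $Reg(T)=\mathbb E\,\mathcal R(T)$, and let $M(T)$ be the number of suboptimal rounds up to $T$. Logarithms are natural, and **we write $L=\log T$ throughout**. In proofs, asymptotic notation refers to $T\to\infty$ with $m$, $K$, $B$ and the gaps fixed.

### 2.2 Combinatorial Thompson Sampling

CTS rounds each observation $X_i(t)$ to an independent Bernoulli variable with mean $X_i(t)$. The rounded observations of arm $i$ are i.i.d. Bernoulli$(\mu_i)$. Let $N_i(t)$ be their number before round $t$, and let $\hat\mu_i(t)$ be their average, or $1/2$ if $N_i(t)=0$. In round $t$, CTS independently draws
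$$\theta_i(t)\sim\mathrm{Beta}\big(1+N_i(t)\hat\mu_i(t),\ 1+N_i(t)(1-\hat\mu_i(t))\big)$$
and plays $S(t)={\sf Oracle}(\theta(t))\in\arg\max_S r(S,\theta(t))$. Our results hold for every measurable exact oracle, however it breaks ties. We write $\Pr_t$ for probability conditional on the history before round $t$.

We use two results from the proof of Theorem 1 in [1], with the correction to the constant term made in [2, Appendix A]. Both hold under Assumptions 1–3.

**Fact 1** ([1, Theorem 1]). $Reg(T)\le C\log T$ for $T\ge2$, where $C$ depends only on $m,B,\Delta_{\min},\Delta_{\max}$.

**Fact 2** ([1, Lemmas 1–3]). For every sufficiently small $\varepsilon>0$, there are finitely many rounds in expectation in which $S=S(t)$ is suboptimal and
$$\max_{i\in S}|\hat\mu_i(t)-\mu_i|>\varepsilon\quad\text{or}\quad\|\theta_S(t)-\mu_S\|_1\le\Delta_S/B-\varepsilon.$$

We also need two standard posterior estimates. Here $\mathrm{kl}$ is the Bernoulli relative entropy.

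**Lemma 1.** (i) Under $\Pr_t$, the density of $\theta_i(t)$ at $x$ is at least $\exp(-N_i(t)\,\mathrm{kl}(\hat\mu_i(t),x))$.

(ii) Let $V(t)=2\sum_i(N_i(t)+1)(\theta_i(t)-\hat\mu_i(t))^2$. For each $\lambda\in(0,1)$, we have $\Pr_t[V(t)\ge x]\le C_{\lambda,m}e^{-\lambda x}$.

*Proof.* The density equals $(N+1)\Pr[\mathrm{Bin}(N,\hat\mu)=N\hat\mu]\,e^{-N\mathrm{kl}(\hat\mu,x)}$, and $N\hat\mu$ is a mode of this binomial law. This gives (i).

By [1, Lemma 4], $\Pr_t[|\theta_i-\hat\mu_i|>x]\le2e^{-2N_ix^2}$. So each summand of $V(t)$ exceeds $x$ with probability at most $2e^{2-x}$, and has a bounded exponential moment of order $\lambda$. The summands are independent under $\Pr_t$, which gives (ii). ∎

## 3 Regret Lower Bound of CTS

**Theorem 1.** Let $K\ge4$, $1\le k^*\le K$, $m\ge k^*+K-1$ and $0<\Delta\le1/8$. Let $\alpha=1/3$. If $\Delta\le1/(2K)$, one may instead take $\alpha=1-4/\log K$.

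Consider instances with these values of $m,K,k^*$ that satisfy Assumptions 1–3 with $B=1$, have a unique optimal super arm, have all other gaps equal to $\Delta$, and have $U=(m-k^*+1)/(2\Delta)$.

(a) There is one such instance, with every $r(S,\cdot)$ non-decreasing and concave, on which CTS satisfies
$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\ge\alpha\,\Phi(k^*,K)\,U.$$

(b) For every $T$ there is such an instance, with every $r(S,\cdot)$ either linear or the minimum of a constant and an affine function, on which $Reg(T)\ge(\alpha\,\Phi(k^*,K)-o(1))\,U\log T$.

Here $U\ge m/(4\Delta)$. So for $k^*\ge\log K$ the lower bound is $\Omega(m\log K\log T/\Delta)$, which is the order of (1).

### 3.1 The Problem Instance

Write $d=k^*$, $n=m-d$ and $\rho=1/(1-4\Delta^2)$. A *schedule* consists of sizes $1\le k_1<\dots<k_J=K-1$ and times $0<z_1<\dots<z_J=1$. Put $h_j(s)=s-d(z_j-s)$. The schedule is *valid* if
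$$\rho\,k_{j+1}\,h_{j+1}(z_j)<k_jz_j\qquad(1\le j<J).\tag{2}$$

**Problem 1.** The arms in $S^*=\{1,\dots,d\}$ have mean $0$, and the $n$ arms in $F=[m]\setminus S^*$ have mean $1/2$. The super arms are $S^*$ and the sets $S_A=\{1\}\cup A$ with $A\subseteq F$ and $|A|=k_j$ for some $j$. We call $j$ the *level* of $S_A$. The rewards are
$$r(S^*,\theta)=g_0(\theta_1)+\sum_{i=2}^d\theta_i,\qquad r(S_A,\theta)=\min\Big\{g_j(\theta_1),\ \sum_{i\in A}\big(\theta_i-\tfrac12\big)-\Delta\Big\}.$$
The functions $g_0,\dots,g_J:[0,1]\to[0,1]$ are non-decreasing, concave and 1-Lipschitz, with $g_0(0)=0$.

Each $r(S,\cdot)$ is non-decreasing, concave and 1-Lipschitz in $\|\cdot\|_1$. We have $r(S^*,\mu)=0$ and $r(S_A,\mu)=-\Delta$, so $U=(n+1)/(2\Delta)$. To obtain an instance in the format of [1], take the deterministic outcomes $X=\mu$ and the realized reward $r(S,X)$. Because of the rounding step, CTS behaves identically under any independent outcomes with these means.

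We use two choices of the functions $g_j$, each with its own set of horizons.

- **Choice (a).** The horizons are those with $\log\log L\in2\pi\mathbb N$. With $y=3+\log(1/u)$, set
$$g_0(u)=u\Big(1-\frac1y\Big),\qquad g_j(u)=g_0(u)+\frac{u}{5y^2}\,\sin\log\log\frac{y}{z_j}\quad(j\ge1),$$
and let all these functions vanish at $0$. They do not depend on $T$.
- **Choice (b).** All horizons are allowed. Set $g_0(u)=u$ and $g_j\equiv T^{-z_j}$ for $j\ge1$.

In the rest of this section, $T\to\infty$ along the corresponding horizons.

### 3.2 Proof of Theorem 1

Define two events that depend only on the samples of the arms in $S^*$:
$$E_j^+=\{r(S^*,\theta)\le g_j(\theta_1)\},\qquad E_j^-=\big\{r(S^*,\theta)<\min\{g_j(\theta_1),L^{-2}\}\big\}.$$
Put $D_A=\sum_{i\in A}(\theta_i-1/2)$. Since $r(S^*,\theta)\ge0$, every $S_A$ of level $j$ has the following properties.

- (P1) If $S_A$ is played, then $E_j^+$ occurs and $D_A\ge\Delta$.
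- (P2) If $E_j^-$ occurs and $D_A\ge\Delta+L^{-2}$, then $S^*$ is not played.

Under $\Pr_t$, the events $E_j^\pm$ are independent of $D_A$. The next two lemmas estimate the two factors. Their proofs are in Appendix A.

**Lemma 2.** Both choices of $g_0,\dots,g_J$ meet the requirements of Problem 1. Moreover, fix $\eta>0$ and a level $j$. Let $T^\eta\le t\le T^{z_j}$, and let $\theta_i\sim\mathrm{Beta}(1,q_i)$, $i\in S^*$, be independent with $t/2\le q_i\le t$. Then both $E_j^+$ and $E_j^-$ have probability $(tT^{-z_j})^d\,T^{o(1)}$, uniformly in $t$ and the $q_i$.

Let $G_t$ be the event that at most $L^2$ suboptimal rounds precede round $t$ and that $N_i(t)(\hat\mu_i(t)-1/2)^2\le2\log L$ for all $i\in F$. It is determined before round $t$. For $A\subseteq F$ define
$$H_A(t)=2\Delta^2\Big(\sum_{i\in A}\frac1{N_i(t)+1}\Big)^{-1}.$$

**Lemma 3.** Fix $a>0$. The following hold uniformly on $G_t$.

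(i) If $H_A(t)\ge aL$, then $\Pr_t[D_A\ge\Delta]\le T^{-a+o(1)}$.

(ii) If $H_A(t)\le aL$, then $\Pr_t[D_A\ge\Delta+L^{-2}]\ge T^{-\rho a-o(1)}$.

The key lemma shows that CTS follows any valid schedule.

**Lemma 4.** For a valid schedule, with $k_{J+1}=\infty$,
$$\liminf\frac{Reg(T)}{L}\ge\frac{n}{2\rho\Delta}\,\Psi,\qquad\Psi=\sum_{j=1}^Jz_j\Big(1-\frac{k_j}{k_{j+1}}\Big).$$

*Proof.* By Fact 1, $\mathbb EM(t)\le C\log t$ for $t\ge2$, with $C$ independent of the $g_j$. Let $G=\bigcap_{t\le T}G_t$. Markov's inequality for $M(T)$, and Hoeffding's inequality for each sample size up to $L^2$, give
$$\Pr[\neg G]\le C/L+2nL^2\cdot L^{-4}\to0.$$
Fix $\eta>0$. For large $T$ and $t\ge T^\eta$, the event $G_t$ implies $t/2\le N_i(t)+1\le t$ for all $i\in S^*$. These arms only return zeros, so Lemma 2 applies.

Let $W_j(t)=k_j\min_{|A|=k_j}H_A(t)$. This is $2\Delta^2$ times the harmonic mean of the $k_j$ smallest numbers among $N_i(t)+1$, $i\in F$. Hence $W_j(t)$ is non-decreasing in both $j$ and $t$, and
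$$\sum_{i\in F}(N_i(t)+1)\ge\frac{n\,W_j(t)}{2\Delta^2}.\tag{3}$$

**The first step: level $j$ forces exploration.** Fix $j$, $s\in(0,z_j]$ and $\gamma>0$. We claim that, with probability tending to one,
$$W_j(\lfloor T^s\rfloor)\ge k_j\,(h_j(s)-\gamma)\,L/\rho.\tag{4}$$
We may assume $h_j(s)>\gamma$. Suppose that $G$ holds and (4) fails. Then in every round $t\in[T^s/2,T^s]$, some $A$ of size $k_j$ has $H_A(t)\le(h_j(s)-\gamma)L/\rho$. By (P2), Lemma 2 and Lemma 3(ii),
$$\Pr_t[S(t)\ne S^*]\ge T^{-d(z_j-s)-h_j(s)+\gamma-o(1)}=T^{-s+\gamma-o(1)}.$$
Thus $\sum_{t\le T}\Pr_t[S(t)\ne S^*]\ge T^{\gamma-o(1)}$ on this event. The sum has expectation $\mathbb EM(T)=O(L)$, so Markov's inequality proves the claim.

**The second step: larger super arms wait.** Fix $j<J$ and $\eta\in(0,z_1)$. We claim that, with probability tending to one, level $j+1$ is not played in any round of $[T^\eta,T^{z_j}]$.

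Let $\kappa=k_j/(\rho k_{j+1})<1$. The function $h_{j+1}-\kappa h_j$ is increasing, and by (2) its value at $z_j$ is some $-\sigma<0$. Choose $\gamma<\sigma/(d+2)$, and divide $[\eta,z_j]$ into finitely many intervals $[s,s']$ of length at most $\gamma$.

Consider a round $t\in[T^s,T^{s'}]$. The event (4) is determined before this round. On it, every $A$ of size $k_{j+1}$ satisfies
$$H_A(t)\ge\frac{W_{j+1}(t)}{k_{j+1}}\ge\frac{W_j(\lfloor T^s\rfloor)}{k_{j+1}}\ge\kappa\,(h_j(s)-\gamma)\,L.$$
If $G_t$ also holds, then (P1), Lemma 2 and Lemma 3(i) bound the conditional probability of playing level $j+1$ by
$$T^{-d(z_{j+1}-s')-\kappa(h_j(s)-\gamma)+o(1)}.$$
Here we used that the number of sets $A$ is constant. When $h_j(s)\le\gamma$, Lemma 2 alone gives the bound. Summing over at most $T^{s'}$ rounds gives a power of $T$ with exponent at most
$$h_{j+1}(s')-\kappa h_j(s)+\gamma+o(1)\le-\sigma+(d+2)\gamma+o(1).$$
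So the sum tends to zero. Since $G$ and (4) hold with probability tending to one, the claim follows.

**The third step: counting the rounds.** With probability tending to one, the following hold for all $j$: (4) is true at $s=z_j$, and no level above $j$ is played in $[T^\eta,T^{z_j}]$. We work on this event.

Let $Z_j$ be the number of observations of arms in $F$ made in the rounds of $(T^\eta,T^{z_j}]$, and let $Z_0=0$. Each of these rounds adds at most $k_j$ observations. Therefore
$$M(T)\ge\sum_{j=1}^J\frac{Z_j-Z_{j-1}}{k_j}=\sum_{j=1}^JZ_j\Big(\frac1{k_j}-\frac1{k_{j+1}}\Big).$$
By (3), (4) and $h_j(z_j)=z_j$,
$$Z_j\ge\frac{n\,k_j(z_j-\gamma)L}{2\rho\Delta^2}-n-KM(T^\eta).$$
The weights $1/k_j-1/k_{j+1}$ are positive and sum to at most one. Hence
$$M(T)+KM(T^\eta)+n\ge\frac{nL}{2\rho\Delta^2}(\Psi-J\gamma).$$
The left side is always non-negative, so we can take expectations. We then use $Reg(T)=\Delta\,\mathbb EM(T)$ and $\mathbb EM(T^\eta)\le C\eta L$. Letting $T\to\infty$ and then $\eta,\gamma\to0$ proves the lemma. ∎

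It remains to choose the schedule. Parts (a) and (b) of Theorem 1 then follow from Lemma 4 with choices (a) and (b), respectively.

**The schedule for $\alpha=1/3$.** Start from $k_J=K-1$ and put $k_j=\lfloor k_{j+1}/2\rfloor$ down to $k_1=1$, so that $2^J\ge K$. Let $z_j=(1+1/d)^{j-J}$. Then $h_{j+1}(z_j)=0$, so (2) holds. Since $1+1/d\ge2^{1/d}$,
$$\Psi\ge\frac12\sum_jz_j=\frac{d+1}2\big(1-(1+1/d)^{-J}\big)\ge\frac\Phi2.$$
Also $1/\rho\ge15/16$ and $n/(n+1)\ge3/4$. Thus $n\Psi/(2\rho\Delta)\ge\Phi U/3$.

**The schedule for $\alpha=1-4/\log K$.** Now $\Delta\le1/(2K)$, and we may assume $\log K>4$. Let
$$J=K-1,\qquad k_j=j,\qquad z_j=\Big(\frac{2j-1}{2J-1}\Big)^{1/d}.$$
From $\log\frac{2j+1}{2j-1}\ge\frac1j$ we get $z_{j+1}\ge z_j(1+\frac1{dj})$. So $h_{j+1}(z_j)\le z_j(1-1/j)$. The left side of (2) is then at most $\rho(1-j^{-2})\,jz_j$, which is less than $jz_j$ because $2\Delta j<1$.

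Since $z_j\ge(j/K)^{1/d}(1-\frac1{2j})$,
$$\Psi=1+\sum_{j=1}^{K-2}\frac{z_j}{j+1}\ge1+\sum_{j=1}^{K-2}\Big(\frac jK\Big)^{1/d}\Big(\frac1j-\frac3{2j(j+1)}\Big).$$
Let $I=\int_1^K(x/K)^{1/d}\,\frac{dx}x=d(1-K^{-1/d})$. The integrand is non-increasing, so the positive terms of the sum add up to at least $I-1/(K-1)$.

For $j\le\sqrt K$, restricting the integral to $[j,K]$ gives $(j/K)^{1/d}\le2I/\log K$. So the negative terms have total size at most $3I/\log K+3/(2\sqrt K)$. Therefore
$$\Psi\ge\Big(1-\frac3{\log K}\Big)(1+I)\ge\Big(1-\frac3{\log K}\Big)\Phi.$$
Finally, $\frac n{\rho(n+1)}\ge(1-K^{-1})(1-K^{-2})\ge1-1/\log K$. Thus $n\Psi/(2\rho\Delta)\ge(1-4/\log K)\Phi U$, and Theorem 1 is proved. ∎

**Remark 1.** Other policies avoid the factor $\log K$. Standard phased elimination with optimal designs [14, Chapters 21–22] does so when $T$ is known, although it enumerates $\mathcal I$.

In phase $l\ge1$, let $\epsilon_l=K2^{-l}$. Choose a distribution $p$ on the surviving super arms that maximizes $\sum_i\log q_i$, where $q_i=\sum_{S\ni i}p_S$ and $i$ ranges over the arms they contain. The optimality condition gives $\sum_{i\in S}1/q_i\le m$ for every survivor. Play each survivor $\lceil p_S\,m\log(2^m|\mathcal I|T^2)/(2\epsilon_l^2)\rceil$ times. By Hoeffding's inequality and a union bound over signs, with probability at least $1-1/T$ the estimates of every phase satisfy $\|\hat\mu_S-\mu_S\|_1\le\epsilon_l$ for all survivors. Discard the super arms whose estimated reward is more than $2B\epsilon_l$ below the best, and do this also for $l=0$ with an arbitrary $\hat\mu$.

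The gaps in phase $l$ are then at most $8B\epsilon_l$, so the regret is $O(mB^2\log T/\Delta_{\min})$ plus a constant. Hence CTS is suboptimal on Problem 1 by a factor $\Omega(\min\{k^*,\log K\})$.

## 4 Matching Regret Upper Bound

For $K\ge4$ let $\delta_K=(4+\log\log K)/(\log K-1)$, which tends to zero as $K\to\infty$.

**Theorem 2.** Under Assumptions 1–3 with $K\ge4$, CTS has the following properties.

(a) $\limsup_T Reg(T)/\log T\le(1+\delta_K)\,U\log K$.

(b) If the optimal super arm is unique, then $\limsup_T Reg(T)/\log T\le(1+\delta_K)\,\Phi(k^*,K)\,U$.

(c) We have
$$\limsup_{T\to\infty}\frac1{\log\log T}\int_2^T\frac{Reg(x)}{\log x}\,d(\log\log x)\le U.$$
In particular, $\liminf_T Reg(T)/\log T\le U$.

Theorems 1(a) and 2(b) give the formula in the abstract. By part (c), the upper and lower limits of $Reg(T)/\log T$ on the instance of Theorem 1(a) differ by a factor of at least $\alpha\Phi$.

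### 4.1 Proof of Theorem 2

Fix $\xi\in(0,1)$, which will tend to zero at the end. Put $c=2(1-\xi)/B^2$ and $U'=\sum_i1/(c\Delta_{i,\min})=U/(1-\xi)$. Call a suboptimal round $t\ge2$ *regular* if
$$\sum_{i\in S(t)}\frac1{N_i(t)+1}\ge\frac{c\,\Delta_{S(t)}^2}{\log t}.\tag{5}$$

**Lemma 5.** The expected number of suboptimal rounds that are not regular is finite.

*Proof.* Outside the rounds of Fact 2, a suboptimal $S=S(t)$ has $\|\theta_S(t)-\hat\mu_S(t)\|_1\ge\Delta_S/B-(K+1)\varepsilon$. For small $\varepsilon$ this is at least $\sqrt{1-\xi/2}\,\Delta_S/B$. If (5) fails, the Cauchy–Schwarz inequality gives $V(t)\ge\frac{1-\xi/2}{1-\xi}\log t$. By Lemma 1(ii), these events have summable probabilities. ∎

**Lemma 6.** Let $0<s_0\le1$ and $\ell_t=\max\{\log t,s_0L\}$. On every sample path,
$$\sum_{t\le T\text{ regular}}\frac{\Delta_{S(t)}}{\ell_t}\le(1+\delta_K)\,U'\log\frac K{s_0}.$$

*Proof.* Let $\beta=1/\log K$. In a regular round with $S=S(t)$, put $q_i=N_i(t)+1$ and $x_i=\ell_t/(c\Delta_S^2q_i)$. By (5), $\sum_{i\in S}x_i\ge1$. The terms below $\beta/K$ sum to at most $\beta$, so
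$$\sum_{i\in S:\,x_i\ge\beta/K}\min\{1,x_i\}\ge1-\beta.$$
The condition $x_i\ge\beta/K$ implies $q_i\le Q_i:=KL/(\beta c\Delta_{i,\min}^2)$. We multiply by $\Delta_S/\ell_t$ and use $\min\{1,x\}\le\min\{\sqrt x,x\}$ to get
$$(1-\beta)\frac{\Delta_S}{\ell_t}\le\sum_{i\in S:\,q_i\le Q_i}\min\Big\{\frac1{\sqrt{cs_0Lq_i}},\ \frac1{c\Delta_{i,\min}q_i}\Big\}.$$
Each pair $(i,q_i)$ occurs in at most one round. Use the first term of the minimum for $q_i\le s_0L/(c\Delta_{i,\min}^2)$ and the second for larger $q_i$. Arm $i$ then receives at most
$$\frac{3+\log(K/(\beta s_0))}{c\Delta_{i,\min}}\le(1-\beta)(1+\delta_K)\frac{\log(K/s_0)}{c\Delta_{i,\min}}$$
in total. Summing over $i$ proves the lemma. ∎

**Part (a).** Taking $s_0=1$ in Lemma 6 and adding the rounds of Lemma 5 gives
$$\mathcal R(T)\le(1+\delta_K)\,U'\log K\,\log T+\Gamma,\tag{6}$$
where $\Gamma$ is integrable and does not depend on $T$. Part (a) follows by taking expectations.

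**Part (c).** By Lemma 6, there are at most $C'\log T$ regular rounds up to $T$, for a deterministic $C'$. The values $N_i(t)$ are distinct in the rounds that play arm $i$. So (5) gives
$$\sum_{t\le T\text{ regular}}\frac{\Delta_{S(t)}}{\log t}\le\sum_i\frac1{c\Delta_{i,\min}}\sum_{q\le C'\log T}\frac1q\le U'\log\log T+O(1).$$
We take expectations, add the rounds of Lemma 5, and use $\frac1{\log t}\ge\int_t^T\frac{dx}{x\log^2x}$. This yields
$$\int_2^T\frac{Reg(x)}{x\log^2x}\,dx\le U'\log\log T+O(1),$$
which proves (c).

**Part (b).** The next lemma limits the speed of any clock made of $k^*$ arms. Its proof is in Appendix B.

**Lemma 7.** Suppose that the optimal super arm is unique, and let $v=k^*+1$. Almost surely, every sequence of horizons tending to infinity has a subsequence along which $\mathcal R(T^s)/L$ converges for all $s\in(0,1]$, and the limit $\varphi$ satisfies $\varphi(1)-\varphi(s)\le vU'(1-s)$.

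Take such a subsequence. Let $s_0=K^{-1/k^*}$, so that $\log(K/s_0)=v\log(1/s_0)$. We have the identity
$$\sum_{t\le T}\frac{\Delta_{S(t)}}{\ell_t}=\frac{\mathcal R(T)}L+\int_{s_0}^1\frac{\mathcal R(T^s)}{L}\,\frac{ds}{s^2}.$$
The finitely many suboptimal rounds that are not regular contribute $o(1)$. Lemma 6, bounded convergence and Lemma 7 therefore give
$$(1+\delta_K)\,vU'\log\frac1{s_0}\ \ge\ \varphi(1)+\int_{s_0}^1\frac{\varphi(s)}{s^2}\,ds\ \ge\ \frac{\varphi(1)}{s_0}-vU'\Big(\frac1{s_0}-1-\log\frac1{s_0}\Big).$$
Since $\log(1/s_0)\le1/s_0-1$, it follows that
$$\varphi(1)\le(1+\delta_K)\,vU'(1-s_0)=(1+\delta_K)\,\Phi U'.$$
So $\limsup\mathcal R(T)/L\le(1+\delta_K)\Phi U'$ almost surely. By (6), the reverse Fatou lemma applies, and (b) follows. ∎

## 5 Conclusion and Future Work

The $O(m\log K\log T/\Delta_{\min})$ bound of Wang and Chen is tight for CTS in the general Lipschitz model. With a unique optimal super arm, the worst-case coefficient of $\log T$ is $(1+o(1))\,\Phi(k^*,K)\,U$. The full logarithm therefore appears exactly when that super arm has $\Omega(\log K)$ base arms.

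Our fixed instance uses rewards that vary at infinitely many scales. We do not know whether a fixed instance with finitely many linear pieces, perhaps with several optimal super arms, can show the same oscillation. It is also open whether several small optimal super arms can together act as a fast clock.

## Appendix A. Proof of Lemmas in Section 3.2

### A.1 Proof of Lemma 2

**The shape of the functions.** Choice (b) is clear. In choice (a), each function has the form $g(u)=u(1-1/y+\chi(y))$ with $y\ge3$. Here $\chi=0$, or $\chi=\omega(y)/(5y^2)$ with $\omega(y)=\sin\log\log(y/z_j)$.

Since $\log(y/z_j)\ge1$, we have $|\omega|,|\omega'|,|\omega''|\le1$. So $|\chi|,|\chi'|,|\chi''|$ are at most $\frac1{5y^2},\frac2{5y^2},\frac3{5y^2}$, respectively. Using $dy/du=-1/u$,
$$g'(u)=1-\frac1y-\frac1{y^2}+\chi-\chi'\in(0,1),\qquad -u\,g''(u)=\frac1{y^2}+\frac2{y^3}+\chi'-\chi''>0.$$
Also $g$ is continuous at $0$ with $g(0)=0$. This gives all the requirements.

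**The probabilities.** Put $b=T^{-z_j}\le1/t$. The density of $\theta_i$ is $q_i(1-u)^{q_i-1}$. It is at most $t$ everywhere, and at least $t/(2e)$ on $[0,1/t]$. Since $E_j^-\subseteq E_j^+$, we need an upper bound for $E_j^+$ and a lower bound for $E_j^-$.

In choice (b), for large $T$,
$$[0,b/(2d)]^d\subseteq E_j^-\subseteq E_j^+\subseteq[0,b]^d.$$
So both probabilities are $\Theta((tb)^d)$.

In choice (a), let $y=3+\log(1/\theta_1)$. The event $E_j^+$ says that
$$\sum_{i=2}^d\theta_i\le\frac{\theta_1\,\omega(y)}{5y^2}.$$
It forces $\omega(y)\ge0$ and $\theta_i\le\theta_1$ for all $i\in S^*$. As $\log\log L\in2\pi\mathbb N$, the function $\sin\log\log x$ is negative on $[\sqrt L,L)$. This leaves two cases.

- If $y\ge z_jL$, then all $d$ samples are at most $e^3b$. This has probability $O((tb)^d)$.
- If $y<z_j\sqrt L$, then $\theta_1\ge e^{-\sqrt L}$. This has probability at most $\exp(-T^\eta e^{-\sqrt L}/2)$, which is eventually smaller than any fixed power of $T$.

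For the lower bound, let $\theta_1\in[b/2,b]$. Then $y/z_j-L\in[3,4/z_j]$. So $\omega(y)$ is positive and of order $1/(L\log L)$, and $g_j(\theta_1)-g_0(\theta_1)\ge bL^{-4}$ for large $T$. Hence the box $[b/2,b]\times[0,bL^{-5}]^{d-1}$ lies in $E_j^-$ for large $T$. Its probability is at least $(tb)^dL^{-O(1)}$. ∎

### A.2 Proof of Lemma 3

We omit the argument $t$.

(i) If $D_A\ge\Delta$, the Cauchy–Schwarz inequality gives
$$2\sum_{i\in A}(N_i+1)(\theta_i-1/2)^2\ge H_A\ge aL.$$
On $G_t$, we have $2\sum_{i\in A}(N_i+1)(\hat\mu_i-1/2)^2=O(\log L)$. By the triangle inequality for the weighted Euclidean norm, $V\ge(a-o(1))L$. Now apply Lemma 1(ii) with $\lambda$ arbitrarily close to one.

(ii) Let $x_i^0=\Delta(N_i+1)^{-1}/\sum_{l\in A}(N_l+1)^{-1}$. Then $\sum_{i\in A}x_i^0=\Delta$ and $2\sum_{i\in A}(N_i+1)(x_i^0)^2=H_A$. Consider the box in which
$$x_i:=\theta_i-\tfrac12\in[x_i^0+L^{-2},\ x_i^0+2L^{-2}]\qquad(i\in A).$$
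On this box $D_A\ge\Delta+L^{-2}$ and $x_i\le\Delta+o(1)$. Since $N_i\le L^2$ on $G_t$, we also have $2\sum_iN_ix_i^2\le aL+O(1)$.

For $0\le x\le1/4$,
$$\begin{aligned}\mathrm{kl}(p,\tfrac12+x)&=\mathrm{kl}(p,\tfrac12)-\tfrac12\log(1-4x^2)-(p-\tfrac12)\log\frac{1+2x}{1-2x}\\&\le4(p-\tfrac12)^2+\frac{2x^2}{1-4x^2}+6x\,|p-\tfrac12|.\end{aligned}$$
We apply this with $p=\hat\mu_i$ and bound the last term by Cauchy–Schwarz. On the box this gives
$$\sum_{i\in A}N_i\,\mathrm{kl}(\hat\mu_i,\theta_i)\le O(\log L)+(\rho+o(1))aL+O(\sqrt{L\log L}).$$
The box has volume $L^{-2|A|}=T^{-o(1)}$, so Lemma 1(i) completes the proof. ∎

## Appendix B. Proof of Lemma 7

All statements in this appendix hold almost surely, and implied constants may depend on the sample path. By (6), $M(t)=O(\log t)$. Hence $N_i(t)=O(\log t)$ for $i\notin S^*$, and $N_i(t)\sim t$ for $i\in S^*$. By Lemma 1(ii) and the Borel–Cantelli lemma, $V(t)=O(\log t)$. So $\theta_i(t)\to\mu_i$ for $i\in S^*$.

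**The first step: comparing two posteriors.** Let $\Lambda_{i,q}(x)$ be the likelihood ratio of $x$ against $\mu_i$ for the first $q$ rounded observations of arm $i$. Let $\bar\Lambda_{i,q}=\int_0^1\Lambda_{i,q}(x)\,dx$. The posterior density after $q$ observations is $\pi_{i,q}=\Lambda_{i,q}/\bar\Lambda_{i,q}$.

The sequence $\bar\Lambda_{i,q}$ is a non-negative supermartingale, so it is bounded. If the $q$ observations contain $a$ ones, then
$$\bar\Lambda_{i,q}=\frac1{(q+1)\Pr[\mathrm{Bin}(q,\mu_i)=a]}\ge\frac1{q+1}.$$
Equality holds when $\mu_i\in\{0,1\}$. Otherwise, Stirling's formula and the law of the iterated logarithm give $\bar\Lambda_{i,q}=q^{-1/2+o(1)}$.

Let $q<q'$ and $w=q'-q$, and let $p$ be the average of observations $q+1,\dots,q'$. Then
$$\log\frac{\pi_{i,q'}(x)}{\pi_{i,q}(x)}=w\,\mathrm{kl}(p,\mu_i)-w\,\mathrm{kl}(p,x)+\log\frac{\bar\Lambda_{i,q}}{\bar\Lambda_{i,q'}}.$$
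We have $\mathrm{kl}(p,\mu_i)=O((p-\mu_i)^2)$. This includes the case $\mu_i\in\{0,1\}$, where $p=\mu_i$.

If $q'=O(L)$, the strong law of large numbers gives $w|p-\mu_i|=o(L)$, uniformly in $q$ and $q'$. By Pinsker's inequality, uniformly in $x\in(0,1)$,
$$\log\frac{\pi_{i,q'}(x)}{\pi_{i,q}(x)}\le-2w(x-\mu_i)^2+o(L).\tag{7}$$
This also holds when $q=q'$.

If instead $q\to\infty$ and $2q\le q'\le T$, the law of the iterated logarithm gives $w(p-\mu_i)^2=O(\log\log T)$. So, uniformly in $x$,
$$\log\frac{\pi_{i,q'}(x)}{\pi_{i,q}(x)}\le\log\frac{q'}q+o(L).\tag{8}$$

**The second step: a necessary condition for playing $S$.** For a suboptimal $S$ let
$$\Omega_S=\Big\{\theta:\ {\sf Oracle}(\theta)=S,\ \sum_{i\in S\setminus S^*}|\theta_i-\mu_i|\ge\sqrt{1-\xi}\,\frac{\Delta_S}B\Big\},\qquad p_S(t)=\Pr_t[\theta(t)\in\Omega_S].$$
By Fact 2 and the convergence of the samples on $S^*$, all but finitely many rounds that play $S$ have $\theta(t)\in\Omega_S$. In particular we may ignore the sets $S\subseteq S^*$. We use two properties of $p_S$.

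- Since $\mathbb E\sum_{t\le x}p_S(t)=O(\log x)$, Markov's inequality and Borel–Cantelli along powers of two give $\sum_{t\le x}p_S(t)=O(\log^3x)$. So for large $x$, some round $t\in[x/2,x]$ has $p_S(t)\le t^{-1+o(1)}$.
- For each $\gamma>0$, the expected number of rounds with $\theta(t)\in\Omega_S$ and $p_S(t)\le t^{-1-\gamma}$ is finite. So $p_S(t')\ge(t')^{-1-o(1)}$ along the rounds $t'$ that play $S$.

For $w\ge0$ define $\mathcal H_S(w)=(\sum_{i\in S\setminus S^*}1/w_i)^{-1}$, with value $0$ if one of these $w_i$ is zero. This function is continuous, non-decreasing and homogeneous of degree one. By Cauchy–Schwarz, every $\theta\in\Omega_S$ satisfies
$$2\sum_{i\in S\setminus S^*}w_i(\theta_i-\mu_i)^2\ge c\Delta_S^2\,\mathcal H_S(w).$$

Fix $0<s<s'<s''\le1$, and suppose that $S$ is played in a round $t'\in(T^{s'},T^{s''}]$. Choose $t\in[T^s/2,T^s]$ as in the first property. We bound the ratio of the joint posterior densities on $\Omega_S$, using (7) for $i\notin S^*$ and (8) for $i\in S^*$. This gives
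$$\frac{e^{-o(L)}}{t'}\le p_S(t')\le\frac1t\Big(\frac{t'}t\Big)^{k^*}\exp\Big(-c\Delta_S^2\,\mathcal H_S\big(N(t')-N(t)\big)+o(L)\Big).$$
Let $w_i(t')\le N_i(t')-N_i(t)$ be the number of observations of arm $i$ in the rounds of $(T^s,t')$. Taking logarithms, we obtain, uniformly in $t'$,
$$c\Delta_S^2\,\mathcal H_S(w(t'))\le v(s''-s)L+o(L).\tag{9}$$

**The third step: passing to the limit.** By Helly's selection theorem, there is a subsequence along which, for every suboptimal $S$ and every $s\in(0,1]$, the number of plays of $S$ up to $T^s$, divided by $L$, converges to some $x_S(s)$. Put $y_i=\sum_{S\ni i}x_S$ for $i\notin S^*$, and $\varphi=\sum_S\Delta_Sx_S$.

The functions $x_S$ are Lipschitz on $(0,1]$. Indeed, $\mathcal H_S(w)\ge\min_{i\in S\setminus S^*}w_i/K$. So by (9), every suboptimal round $t'\in(T^{s'},T^{s''}]$ plays an arm with $w_i(t')\le C''(s''-s)L+o(L)$, where $C''=Kv/(c\Delta_{\min}^2)$. The round increases this count, so there are at most $mC''(s''-s)L+o(L)$ such rounds. Now let $T\to\infty$ and then $s\uparrow s'$.

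Let $s\in(0,1)$ be a point where all the $x_S$ are differentiable, and suppose that $\dot x_S(s)>0$. Fix $\gamma\in(0,1)$ and take $s'=s+(1-\gamma)h$ and $s''=s+h$. For small $h>0$ we have $x_S(s'')>x_S(s')$, so $S$ is played in $(T^{s'},T^{s''}]$ for all large $T$ in the subsequence. Then (9) gives
$$c\Delta_S^2\,\mathcal H_S\big(y(s')-y(s)\big)\le vh.$$
Dividing by $h$, and letting $h\to0$ and then $\gamma\to0$, yields $c\Delta_S^2\,\mathcal H_S(\dot y(s))\le v$. Here $\dot y_i(s)\ge\dot x_S(s)>0$ for $i\in S\setminus S^*$. Therefore, almost everywhere,
$$\dot\varphi=\sum_{S:\,\dot x_S>0}\Delta_S\,\dot x_S\le\sum_{S:\,\dot x_S>0}\frac{v\,\dot x_S}{c\Delta_S}\sum_{i\in S\setminus S^*}\frac1{\dot y_i}\le\sum_{i\notin S^*:\,\dot y_i>0}\frac v{c\Delta_{i,\min}}\le vU'.$$
Integrating over $[s,1]$ proves the lemma. ∎
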